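# The Forecasting Price of Post-Hoc Risk Certificates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective predictor whose threshold is picked after calibration needs a risk band that holds at all coverage levels. The known way to narrow such a band is to forecast the individual losses and pay only for the forecast errors. We prove the converse. For bands that stay valid under martingale dependence, the least attainable width on an arbitrary set of loss sequences is $z_{\delta/2}\sqrt D+O(\sqrt{\ln D})$, in units of total loss, where $D$ is the minimax squared error of online forecasting on that set. Every such band also has a forecaster for which, on *every* loss sequence, width plotted against forecasting error is a valid Brownian boundary up to lower-order terms. This gives a finite-sample iterated-logarithm lower bound with the sharp constant on each individual sequence. Certificates that need only be valid for i.i.d. data can do better, and we determine by how much. A certificate using $n$ labels yields a matching predictor using $O(n^2)$ labels when the target is realized risk, and $O(n^{3/2})$ labels when the target is population risk and the covariate law is known. Both exponents are optimal.

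## 1 INTRODUCTION

An operator who lets a model abstain has to say how often its remaining answers are wrong. The operator sorts a labelled sample by confidence, inspects the risk–coverage curve and picks a cutoff. Anonymous (2026), which we call the source paper, justifies this workflow by treating the sorted losses as a martingale. It obtains a band of width about $\sqrt{\ln\ln k/k}$ over all prefix lengths $k$, and shows that this rate is necessary when all items have the same risk. It also reports that its certificates are too wide to reach the target risk in its experiments.

That leaves the question of what could make a certificate narrower. A lower bound at one distribution says nothing about a band that recognizes favourable data. One mechanism is known. If each loss is forecast before it is revealed, the cumulative squared forecast error can replace the variance (Howard et al., 2021). But a band is an arbitrary function of the data. It may use hindsight, detect patterns it could not have predicted, or have no interpretation at all.

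**What we do.** We take an arbitrary valid band and extract a forecaster from it. The main step constructs a loss process whose estimation error is close to a Brownian motion *independent of the observed losses*. Against that process a band cannot time its narrow stretches to coincide with small errors. For i.i.d. data we use a different argument, which counts how many labels can be replaced by simulated ones without the certificate noticing.

**What we found.** In each of three settings, a narrow certificate on $n$ labels implies an accurate predictor of the losses. The settings differ in how much data the predictor needs.

| Validity required for | Target | Labels needed by the predictor |
|---|---|---|
| all adapted loss processes | realized risk | the same $n$, read online |
| i.i.d. data, known covariate law | population risk | $\Theta(n^{3/2})$ |
| i.i.d. data | realized risk | $\Theta(n^2)$ |

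The last row shows that the martingale reduction has a cost of its own. On some problems every martingale band has width of order $n^{-1/2}$, while a band that uses independence achieves $n^{-3/4}$.

**Contributions.**

1. The optimal width on any set of loss sequences (Theorem 1), and a characterization of the statistics that can serve as the variance in a Freedman-type inequality (Corollary 1).
2. A lower bound for every band on every sequence (Theorem 2), with a finite-sample iterated-logarithm law as a consequence (Corollary 2).
3. Conversions from i.i.d. certificates to predictors (Theorems 3 and 4), and certificates showing that their exponents are optimal (Proposition 2).

## 2 SETUP

Losses take values in a finite set $\mathcal Y\subset[0,1]$, such as $\{0,1\}$. No constant below depends on $\mathcal Y$. A *loss process* is a sequence $\ell_1,\ell_2,\ldots$ adapted to some filtration $(\mathcal F_k)$. Its conditional risks are $\eta_k=\mathbb E[\ell_k\mid\mathcal F_{k-1}]$. Its realized risk, empirical risk and accumulated error are

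$$\bar R_k=\frac1k\sum_{i\le k}\eta_i,\qquad \widehat R_k=\frac1k\sum_{i\le k}\ell_i,\qquad N_k=\sum_{i\le k}(\eta_i-\ell_i).$$

A *band* is a function $W$ from finite loss strings to $(-\infty,\infty]$. With $W_k=W(\ell_1,\ldots,\ell_k)$, it certifies $\bar R_k\le\widehat R_k+W_k/k$. Widths are thus measured in total loss.

**Definition 1** (Sequential validity). For $\delta\in(0,1)$, a band is *$\delta$-valid* if every loss process satisfies $\Pr[N_k>W_k\text{ for some }k\ge0]\le\delta$.

This asks for more than the source paper's definition, which concerns independent losses in a fixed order. The source paper's band satisfies it, because its proof uses only the martingale property and a conditional variance bound. Definition 1 also covers an analyst who refits the score and re-sorts the unread items after each label. Section 4 treats the weaker i.i.d. requirement.

**Forecasters.** A *forecaster* chooses $p_k\in[0,1]$ as a function of $\ell_1,\ldots,\ell_{k-1}$. Its *Brier loss* is

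$$Q_k=\sum_{i\le k}(\ell_i-p_i)^2 .$$

Bands and forecasters may depend on anything fixed before the labels are read, including covariates and scores.

Throughout, $B$ is a standard Brownian motion, $B^*(q)=\max_{t\le q}B(t)$, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3 SEQUENTIAL BANDS AND THEIR PRICE

### 3.1 The optimal width

Let $A$ be any nonempty set of finite loss strings. It describes the data on which we want a narrow band, while validity is still required on all data. Define

$$w_\delta(A)=\inf\{w\ge0:\text{some $\delta$-valid band is at most $w$ on }A\},$$

$$D(A)=\inf_{\text{forecasters}}\ \sup_{h\in A}Q(h).$$

**Theorem 1** (Width equals forecasting error). *For every $\delta$ there is $C_\delta$ such that, for every $A$, either both quantities are infinite or*

$$\Big|\,w_\delta(A)-z_{\delta/2}\sqrt{D(A)}\,\Big|\le C_\delta\sqrt{\ln(D(A)+2)} .$$

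*Proof idea.* The minimax forecaster is an equalizer. It defines a loss process that ends in $A$ and has quadratic variation exactly $D(A)$ on every path. Its error resembles Brownian motion run for time $D(A)$. The process can preserve any error it reaches by continuing deterministically, so the band must cover the running maximum. See Appendix A.2. □

For example, suppose binary losses are determined by an unknown member of a class of Littlestone dimension $d$. Every rule for ordering the items gives $D\le d$ (Littlestone, 1988), and a rule following a shattered tree gives $D\ge d/4$. The worst-case optimal width therefore grows as $\sqrt d$.

Theorem 1 also identifies all possible substitutes for the variance. For a function $V$ from loss strings to $[0,\infty]$, put

$$\pi_v(x)=\sup_{\text{loss processes}}\Pr\big[V_k\le v\text{ and }N_k>x\sqrt v\text{ for some }k\big].$$

**Corollary 1** (Converse to empirical Bernstein inequalities). *The following are equivalent.*

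1. *$\limsup_{v\to\infty}\pi_v(x)\le e^{-x^2/2}$ for all $x>0$.*
2. *There is a forecaster such that, for each $\varepsilon>0$, some constant $K_\varepsilon$ gives $Q\le(1+\varepsilon)V+K_\varepsilon$ on every string.*
3. *$\limsup_{v\to\infty}\pi_v(x)\le2(1-\Phi(x))$ for all $x>0$.*

A variance estimate may be computed with full hindsight, but it is legitimate only if some online forecaster essentially achieves it.

### 3.2 The iterated logarithm on every sequence

Theorem 1 treats one width at a time. A band spends a single error budget over many widths, and it may allocate that budget in response to the data. The next theorem covers all such allocations.

**Theorem 2** (Every band traces a Brownian boundary). *For each $\varepsilon>0$ there is $K=K(\varepsilon)$ with the following property. Every $\delta$-valid band has a forecaster such that, for every infinite loss sequence,*

$$\Pr_B\Big[B^*(Q_k)>W_k+K(1+Q_k)^{2/5}\text{ for some }k\Big]\le\delta+\varepsilon. \tag{1}$$

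In (1) the loss sequence is fixed, so $Q_k$ and $W_k$ are numbers. Only $B$ is random.

*Proof idea.* Consider a game in which the forecaster tries to secure (1). If it cannot, a connectedness argument produces a tree of outcomes on which (1) always fails. We generate losses on that tree from a Brownian motion with a small hidden drift. The drift barely changes $Q_k$, but it makes $N_k$ close to a Brownian motion independent of the losses. The band then fails with probability above $\delta$. See Appendices A.3 and A.4. □

Every fixed Brownian boundary can be attained with the same slack. This direction is an application of the embedding method of Strassen (1967).

**Proposition 1** (Attainment). *For each $\varepsilon>0$ there is $K$ such that the following holds. If $u$ is nondecreasing and $\Pr[B(t)>u(t)\text{ for some }t\ge0]\le\delta$, then for every forecaster the band $u(Q_k)+K(1+Q_k)^{2/5}$ is $(\delta+\varepsilon)$-valid.*

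**Corollary 2** (Finite-sample iterated logarithm). *Every $\delta$-valid band has a forecaster with the following property for each $c\in(0,1)$. On every string with $Q_n\ge q_0(c,\delta)$, some $k\le n$ satisfies*

$$Q_k\ge\sqrt{Q_n}\qquad\text{and}\qquad W_k\ge c\sqrt{2Q_k\ln\ln Q_n}.$$

*In particular, $\limsup_kW_k/\sqrt{2Q_k\ln\ln Q_k}\ge1$ on every sequence with $Q_k\to\infty$.*

The constant is sharp by Proposition 1, since there are valid boundaries with $u(t)\sim\sqrt{2t\ln\ln t}$ (Robbins & Siegmund, 1970). The source paper asks for a non-asymptotic form of its lower bound. For sequentially valid bands, Corollary 2 gives one, with no homogeneity assumption and no exceptional set of sequences.

## 4 WHAT INDEPENDENCE BUYS

Now let $Z_i=(X_i,\ell_i)$ be i.i.d. from $P$, with binary losses and $\eta(x)=\mathbb E[\ell\mid X=x]$. The covariate space $\mathcal X$ is finite, and no constant depends on its size. A certificate may be any randomized function of the whole sample $Z_1,\ldots,Z_n$. A *learner* maps labelled data to a predictor $f:\mathcal X\to[0,1]$.

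### 4.1 Realized risk

Fix a score $s$, and let $t$ range over its values. Put

$$N(t)=\sum_{i\le n:\ s(X_i)\ge t}(\eta(X_i)-\ell_i),\qquad q_{P,f}(t)=n\,\mathbb E_P\big[(\ell-f(X))^2\mathbf 1\{s(X)\ge t\}\big].$$

A band $W(t)$ is *i.i.d.-valid* at level $\delta$ if $\Pr[N(t)>W(t)\text{ for some }t]\le\delta$ under every $P$.

**Theorem 3** (From $n$ labels to $n^2$). *For each $\varepsilon>0$ there is $K$ such that the following holds. Take a band on $n$ items that is i.i.d.-valid at level $\delta$, a deterministic profile $w(t)$, and $\beta\ge0$. Let $\mathcal P$ consist of the distributions under which $W\le w$ at all thresholds with probability at least $1-\beta$. There is a learner using at most $Kn^2$ labelled items whose output $f$ satisfies, for every $P\in\mathcal P$ and with probability at least $1-\varepsilon$,*

$$\Pr_B\Big[B(q_{P,f}(t))>w(t)+K(1+q_{P,f}(t))^{2/5}\text{ for some }t\Big]\le\delta+\beta+\varepsilon .$$

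*Proof idea.* Put a prior on $\mathcal P$. After $O(n^2)$ observations, the next $n$ labels can be redrawn from the Bayes predictor with little change in their joint law. The band stays narrow on the redrawn labels, where the predictor's errors are real noise that it must cover. The minimax theorem removes the prior. See Appendix A.7. □

### 4.2 Population risk

Fix an operating point, and suppose the covariate law $\mu$ of the accepted items is known, as with unlimited unlabelled data. Write $P_\eta$ for the law with covariates from $\mu$ and conditional risk $\eta$, and put

$$R(\eta)=\int\eta\,d\mu,\qquad \mathrm{Br}_\eta(f)=\mathbb E_{P_\eta}(\ell-f(X))^2 .$$

An upper bound $U$ based on $n$ labelled draws is *valid* if $\Pr[R(\eta)>U]\le\delta$ for every $\eta$.

**Theorem 4** (From $n$ labels to $n^{3/2}$). *Fix $a,\varepsilon,\delta,\beta>0$ with $\delta+\beta<1$. There is $K$ such that, for all $n\ge K$, every $\mu$ and every valid $U$, some learner using at most $Kn^{3/2}$ labelled items has*

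$$\mathbb E\,\mathrm{Br}_\eta(f)\le\frac{a^2}{(z_\delta+z_\beta)^2}+\varepsilon$$

*for every $\eta$ under which $U\le R(\eta)+a/\sqrt n$ with probability at least $1-\beta$.*

*Proof idea.* Shifting the population risk by order $n^{-1/2}$ requires changing only $O(\sqrt n)$ items. After $O(n^{3/2})$ observations, that many labels can be simulated undetectably. See Appendix A.8. □

The constant matches prediction-powered inference (Angelopoulos et al., 2023). The normal approximation for $\int f\,d\mu+n^{-1}\sum_i(\ell_i-f(X_i))$ gives $a\le(z_\delta+z_\beta)\sqrt{\mathrm{Br}_\eta(f)}$.

### 4.3 Both exponents are necessary

**Proposition 2** (Certificates that outrun prediction). *Let $n\ge2$.*

*(a) If $|\mathcal X|=M$, there is an i.i.d.-valid band equal to $3M^{1/4}/\delta$ whenever the loss is a deterministic function of the covariate. For $\beta=0$ and $\delta+\varepsilon<1/2$, the sample size in Theorem 3 cannot be $o(n^2)$.*

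*(b) Let $\mu$ be uniform on $M\ge n$ disjoint pairs of covariates. There is a valid bound equal to $R(\eta)+8M/(\delta n^2)$ whenever $\eta$ takes the values $0$ and $1$ on each pair. For $a^2/(z_\delta+z_\beta)^2+\varepsilon<1/8$, the sample size in Theorem 4 cannot be $o(n^{3/2})$.*

*Proof idea.* Birthday collisions test these structures long before the individual labels can be learned. See Appendix A.9. □

In (a), a sample with $r$ distinct covariates has $D=r/4$. Take $M=n$ and uniform covariates. Theorem 1 then forces every sequentially valid band to have width of order $n^{1/2}$ on some deterministic labelling. Independence permits $n^{1/4}$ on all of them.

## 5 RELATED WORK

Howard et al. (2021), Choe & Ramdas (2021) and Mineiro (2022) use forecasts to narrow confidence sequences for a changing mean. Orabona & Jun (2024) and Clerico et al. (2025) derive confidence sets from regret bounds. Martinez-Taboada & Ramdas (2026) develop Gaussian-efficient betting for a bounded mean. These works construct certificates, while our main results constrain all certificates.

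The closest converse is that of Rakhlin & Sridharan (2017), who relate martingale tail bounds to deterministic regret inequalities for function classes. Here the width is an arbitrary function of the data, validity is assumed at a single confidence level, and the leading constant is exact. Ramdas et al. (2020) show that admissible anytime-valid procedures rest on martingales. Clerico (2024) proves the optimality of coin betting among e-value procedures for a constant mean. Earlier iterated-logarithm lower bounds (Farrell, 1964; Balsubramani, 2014; Duchi & Haque, 2024) concern random data from specified models. Our equalizer argument follows minimax analyses of online learning (Abernethy et al., 2009; Filmus et al., 2023). The connectedness step is related to defensive forecasting (Vovk et al., 2005).

Section 4 is a quantitative relative of the principle that refutation implies learning (Vadhan, 2017; Kothari & Livni, 2018). It uses the pinning argument of Montanari (2008) and Raghavendra & Tan (2012), with simulated labels as in Dwork et al. (2021). Kong & Valiant (2018) and Lee & Barber (2021) found square-root savings of the kind used in Proposition 2(a). Theorem 3 shows that no certificate saves more. Theorem 4 complements semi-supervised mean estimation (Zhang et al., 2019), higher-order estimators (Robins et al., 2008) and structure-agnostic lower bounds (Balakrishnan et al., 2023), since it applies whatever structure the certificate exploits.

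## 6 DISCUSSION

Under martingale validity, the price of post-hoc selection is set by the error of forecasting the losses. The iterated logarithm is paid on that error along every sequence. Beyond allocating the error budget, a first-order improvement requires either a better forecaster or a use of independence. The second route is worth at most the polynomial factors in labels given by Theorems 3 and 4.

**Limitations.** The forecasters and learners come from existence arguments, and we make no claim about running time. The constants are not optimized for practical sample sizes, and we report no experiments. Condition (1) is necessary for all bands, but we prove sufficiency only for a boundary fixed in advance. Theorem 4 concerns one operating point.

## APPENDIX READING MAP

Appendix A.1 collects three tools. Appendices A.2–A.5 prove the sequential results, with the main construction in A.3. Appendices A.6–A.9 prove the i.i.d. results and use only A.1 from the earlier part.

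## A PROOFS

### A.1 THREE TOOLS

**Lemma 1** (Freezing). *If $W$ is $\delta$-valid, every loss process satisfies $\Pr[N_j>W_k\text{ for some }j\le k]\le\delta$.*

*Proof.* Let $\sigma$ be the first $j\ge0$ at which $N_j>W(h)$ for some string $h$ that equals or extends $(\ell_1,\ldots,\ell_j)$. After $\sigma$, modify the process to follow the first such $h$ in a fixed enumeration. These steps are predictable, so $\eta_i=\ell_i$ and $N$ stays constant. The modified process violates the band whenever $\sigma<\infty$. Hence $\Pr[\sigma<\infty]\le\delta$. The event in the lemma implies $\sigma<\infty$. □

Call $q,q'\ge0$ *$L$-close* if $|q-q'|\le L(1+\max\{q,q'\})^{0.76}$. This implies $1+\max\{q,q'\}\le C_L(1+\min\{q,q'\})$.

**Lemma 2** (Brownian estimates). *Let $I_t=\int_0^tH\,dB$, where $H$ is predictable and $|H|\le1$.*

*(a) For $\lambda,x>0$, $\Pr[I_t>\lambda t/2+x/\lambda\text{ for some }t]\le e^{-x}$. The same holds for $-I$.*

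*(b) For $\rho\in(0,1)$ there is $L(\rho)$ such that, with probability at least $1-\rho$, $2|I_t|\le L(1+t)^{0.76}$ for all $t$.*

*(c) For $L,\rho>0$ there is $K(L,\rho)$ such that, with probability at least $1-\rho$, all $L$-close pairs satisfy $|B(q)-B(q')|\le K(1+\min\{q,q'\})^{2/5}$.*

*Proof.* Part (a) is the maximal inequality for the nonnegative supermartingale $\exp(\lambda I_t-\lambda^2t/2)$.

For (b), apply (a) to both signs with $\lambda=2^{-j/2}$ and $x=j+\ln(4/\rho)$, for each $j\ge0$. With probability at least $1-\rho$, this gives $|I_t|\le2^{j/2}(1+j+\ln(4/\rho))$ whenever $2^j\le1+t<2^{j+1}$.

For (c), a close pair with minimum in $[j,j+1)$ lies in $[j,\,j+C(1+j)^{0.76}]$, where $C$ depends only on $L$. By reflection, the oscillation of $B$ there exceeds $K(1+j)^{2/5}$ with probability at most $4\exp(-K^2(1+j)^{0.04}/(8C))$. The sum over $j$ tends to zero as $K\to\infty$. □

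**Lemma 3** (Skorokhod embedding). *Given a loss process and a forecaster, the sequence $(\eta_k,\ell_k)$ can be realized together with a Brownian motion $B$, stopping times $0=\tau_0\le\tau_1\le\cdots$, and an integral $I$ as in Lemma 2, so that*

$$N_k=B(\tau_k),\qquad Q_k=\tau_k+2I_{\tau_k}+\sum_{i\le k}(\eta_i-p_i)^2, \tag{2}$$

*and $|B(t)-B(\tau_{i-1})|\le1$ on $[\tau_{i-1},\tau_i]$.*

*Proof.* Using independent auxiliary randomness, draw $\eta_i$ from its law given the earlier risks and losses. Given these and $\eta_i$, the law of $\ell_i$ has mean $\eta_i$. It is therefore a mixture of laws with that mean, each supported on at most two points. Draw one such support. Run $\eta_i-(B(t)-B(\tau_{i-1}))$ until it hits the support, and call the hitting time $\tau_i$ and the value $\ell_i$. This gives the required law and the first identity.

On $(\tau_{i-1},\tau_i]$ put $H_t=p_i-\eta_i+B(t)-B(\tau_{i-1})$, and put $H=0$ outside these intervals. During step $i$, $H$ moves from $p_i-\eta_i$ to $p_i-\ell_i$ within $[-1,1]$. Summing Itô's formula $d(H^2)=2H\,dB+dt$ over the steps gives the second identity. □

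### A.2 PROOFS OF THEOREM 1 AND COROLLARY 1

Forecasters form a compact space in the product topology, and each $Q(h)$ is continuous on it. Thus the infimum defining $D(A)$ is attained, and $D(A)$ is the supremum of $D(A')$ over finite $A'\subset A$.

For $D$ larger than a constant depending on $\delta$, set

$$\lambda=\sqrt{\frac{\ln D}{D}},\qquad D_-=D\,\frac{1-2\lambda}{1+\lambda},\qquad D_+=D\,\frac{1+2\lambda}{1-\lambda}.$$

By Lemma 2(a), for either choice of sign, with probability at least $1-1/D$,

$$\pm2I_t\le\lambda t+2\lambda D\quad\text{for all }t. \tag{3}$$

**Upper bound.** Let $D$ be the larger of $D(A)<\infty$ and the constant above, and take an optimal forecaster. By (2) and (3), $Q_k\le D$ implies $\tau_k\le D_+$, and hence $N_k\le B^*(D_+)$. By reflection, the band equal to $z_{(\delta-1/D)/2}\sqrt{D_+}$ on $A$, and infinite elsewhere, is $\delta$-valid.

**Lower bound.** It suffices to treat finite $A$, and we may assume that $D=D(A)$ is large. On the tree of prefixes of $A$, the minimax remaining loss $d$ vanishes at leaves and elsewhere satisfies

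$$d(h)=\min_p\ \max_{y:\ hy\text{ in the tree}}\big[(y-p)^2+d(hy)\big].$$

Its value at the root is $D$. At a minimizing $p$ there are maximizing outcomes $y_-\le p\le y_+$. Otherwise a small move of $p$ would lower the maximum.

Draw each loss from $\{y_-,y_+\}$ with mean $p$. This process has $\eta_i=p_i$ and reaches a leaf, which belongs to $A$, with $Q=D$ exactly. Let $\tau$ be the corresponding embedding time. Then $D=\tau+2I_\tau$, so (3) gives $\tau\ge D_-$. Also $\max_jN_j\ge B^*(\tau)-1$. If a valid band is at most $w$ on $A$, Lemma 1 gives

$$\delta\ge\Pr[B^*(D_-)>w+1]-1/D.$$

Therefore $w\ge z_{(\delta+1/D)/2}\sqrt{D_-}-1$.

Finally, $\sqrt{D_\pm}=\sqrt D+O(\sqrt{\ln D})$ and $z_{(\delta\pm1/D)/2}=z_{\delta/2}+O_\delta(1/D)$. This proves Theorem 1. □

**Corollary 1.** Let $A_v$ consist of the empty string and all $h$ with $V(h)\le v$.

Assume statement 1. For large $x$, take $\delta=2e^{-x^2/2}$. Then $w_\delta(A_v)\le x\sqrt v$ for large $v$, so Theorem 1 gives $\limsup_vD(A_v)/v\le x^2/z_{\delta/2}^2$. The right side tends to $1$ as $x\to\infty$.

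For each integer $v\ge1$, take an optimal forecaster for $A_v$, with loss $Q^{(v)}$. Average their forecasts with weights proportional to $e^{-Q^{(v)}/2}/(v(v+1))$, as in Cesa-Bianchi & Lugosi (2006). Since $p\mapsto e^{-(y-p)^2/2}$ is concave on $[0,1]$, induction on the string gives

$$e^{-Q/2}\ge\sum_{v\ge1}\frac{e^{-Q^{(v)}/2}}{v(v+1)}.$$

Thus $Q(h)\le D(A_v)+2\ln(v(v+1))$ for $v=\lfloor V(h)\rfloor+1$. This proves statement 2.

Statement 2 gives $D(A_v)\le(1+o(1))v$. For any $\delta\in(2(1-\Phi(x)),1)$, Theorem 1 then gives $w_\delta(A_v)<x\sqrt v$ for large $v$. This proves statement 3. Statement 3 implies statement 1 because $2(1-\Phi(x))\le e^{-x^2/2}$. □

### A.3 HIDING THE ERROR FROM THE DATA

A *two-point tree* of depth $n$ assigns to each reachable history of length less than $n$ a forecast $p$ and two allowed outcomes $y_-\le p\le y_+$ in $\mathcal Y$. The outcomes may coincide.

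**Lemma 4** (Hidden drift). *For each $\varepsilon>0$ there is $K$ such that every two-point tree supports a loss process with the following property. There is a Brownian motion $\widetilde B$, independent of $(\ell_1,\ldots,\ell_n)$, such that with probability at least $1-\varepsilon$,*

$$\widetilde B^*(Q_k)\le\max_{0\le j\le k}N_j+K(1+Q_k)^{2/5}\quad\text{for all }k\le n .$$

*Proof.* Write $F\lesssim G$ to mean that, for each $\rho>0$, with probability at least $1-\rho$ we have $|F|\le K_\rho G$ at all indices, where $K_\rho$ depends on neither the tree nor $n$.

**The process.** Let $g_1,g_2,\ldots$ be independent standard normals, independent of a Brownian motion $B$. Put $\theta(t)=g_j/j$ on the block $[(j-1)^4,j^4)$, and set

$$Y(t)=B(t)+\int_0^t\theta(r)\,dr .$$

Start with $\tau_0=0$. Let $\tau_i$ be the first time $t\ge\tau_{i-1}$ at which $p_i+Y(t)-Y(\tau_{i-1})$ is an allowed outcome, and let $\ell_i$ be that outcome. The filtration $\mathcal F_i$ contains all of $\theta$ and the path of $B$ up to $\tau_i$. After step $n$, continue with a constant loss.

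The variable $\Theta=\sup_t(1+t)^{0.24}|\theta(t)|$ is finite almost surely, and its law does not involve the tree. Given $\theta$, in any unit of time $Y$ rises by more than $1$ with conditional probability at least $1-\Phi(1+\Theta)$. So from any stopping time, the expected time remaining in the current step is at most $c=1/(1-\Phi(1+\Theta))$. For $\Delta_i=\tau_i-\tau_{i-1}$, it follows that

$$\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]=2\int_0^\infty\mathbb E[(\Delta_i-r)_+\mid\mathcal F_{i-1}]\,dr\le2c\,\mathbb E[\Delta_i\mid\mathcal F_{i-1}]. \tag{4}$$

**The clock.** Put $H_t=Y(t)-Y(\tau_{i-1})$ during step $i$, so $|H|\le1$. Itô's formula gives

$$Q_k=\tau_k+2\int_0^{\tau_k}H\,dB+2\int_0^{\tau_k}H\theta\,dt.$$

Lemma 2(b) and the definition of $\Theta$ yield

$$Q_k-\tau_k\lesssim(1+\tau_k)^{0.76}. \tag{5}$$

**The error.** Work conditionally on $\theta$, and let $a_i=\int_{\tau_{i-1}}^{\tau_i}\theta\,dt$. Optional stopping gives $\eta_i-p_i=\mathbb E[a_i\mid\mathcal F_{i-1}]$. Hence

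$$N_k=-B(\tau_k)-S_k,\qquad S_k=\sum_{i\le k}\big(a_i-\mathbb E[a_i\mid\mathcal F_{i-1}]\big).$$

Consider the martingale $T_k=\sum_{i\le k}(1+\tau_{i-1})^{-2/5}(S_i-S_{i-1})$. We have $|a_i|\le\Theta(1+\tau_{i-1})^{-0.24}\Delta_i$. The steps that start in $[j,j+1)$ have expected total duration at most $1+c$. By (4),

$$\mathbb E[T_n^2\mid\theta]\le2c\,\Theta^2\,\mathbb E\Big[\sum_i(1+\tau_{i-1})^{-1.28}\Delta_i\ \Big|\ \theta\Big]\le2c(1+c)\Theta^2\sum_{j\ge0}(1+j)^{-1.28}.$$

Doob's inequality gives $T_k\lesssim1$. Summation by parts gives $|S_k|\le2(1+\tau_k)^{2/5}\max_j|T_j|$. Thus

$$N_k+B(\tau_k)\lesssim(1+\tau_k)^{2/5}. \tag{6}$$

**The independent Brownian motion.** Block $j$ has length $b_j\le4j^3$. Write the increment of $B$ over it as $\sqrt{b_j}\,u_j$, and put $\kappa_j=\sqrt{b_j}/j$. The increment of $Y$ is then $\sqrt{b_j}(u_j+\kappa_jg_j)$. The variable

$$u_j'=\frac{\kappa_ju_j-g_j}{\sqrt{1+\kappa_j^2}}$$

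is standard normal and independent of $u_j+\kappa_jg_j$.

Construct a Brownian motion $B'$ with block increments $\sqrt{b_j}\,u_j'$, using fresh Brownian bridges inside the blocks. The path $Y$ is determined by its own block increments and the bridges of $B$. So $B'$ is independent of $Y$, and hence of the losses.

The block increments of $B'-B$ are independent centred normals, with variances

$$2b_j\Big(1-\frac{\kappa_j}{\sqrt{1+\kappa_j^2}}\Big)\le\frac{b_j}{\kappa_j^2}=j^2 .$$

Thus $(B'-B)(j^4)$ has variance at most $j^3$. Within block $j$, each motion runs for time at most $4j^3$. Gaussian tails and Borel–Cantelli show that $|B'-B|\le j^{1.55}$ throughout block $j$ for all large $j$, almost surely. The law of $(B,B')$ does not involve the tree, so

$$B'(t)-B(t)\lesssim(1+t)^{2/5}. \tag{7}$$

**Conclusion.** Take $\widetilde B=-B'$. Equations (5)–(7) and Lemma 2(c) give $N_j-\widetilde B(Q_j)\lesssim(1+Q_j)^{2/5}$. Every $t\le Q_k$ is within $1$ of some $Q_j$ with $j\le k$. One more application of Lemma 2(c) gives the claim. □

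### A.4 PROOF OF THEOREM 2

Take $K$ from Lemma 4 and fix a horizon $n$. A *position* is a list $(p_1,\ell_1,\ldots,p_k,\ell_k)$. A position of length $n$ is *safe* if (1) holds with $k$ restricted to $k\le n$. A shorter position is safe if, for some next forecast, every next outcome gives a safe position.

For fixed losses, the safe lists of forecasts form a closed set. At length $n$, this holds because the probability in (1) is lower semicontinuous in $(Q_k)_{k\le n}$, by Fatou's lemma. At shorter lengths it follows by backward induction, since intersections and projections of compact sets are compact.

Suppose the empty position is unsafe. At an unsafe position of length less than $n$, let $O_y$ be the set of forecasts $p$ for which appending $(p,y)$ is unsafe. These sets are open in $[0,1]$ and cover it. We claim that there are

$$y_-\le p\le y_+\quad\text{with}\quad p\in O_{y_-}\cap O_{y_+}. \tag{8}$$

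If $y\in O_y$ for some $y$, take all three equal to $y$. Otherwise the open sets

$$\bigcup_y\big(O_y\cap\{p<y\}\big)\qquad\text{and}\qquad\bigcup_y\big(O_y\cap\{p>y\}\big)$$

cover $[0,1]$. The first contains $0$ and the second contains $1$. By connectedness they intersect, which proves (8).

Applying (8) repeatedly gives a two-point tree whose leaves are all unsafe. Take the process and the motion $\widetilde B$ from Lemma 4. Since $\widetilde B$ is independent of the leaf reached,

$$\Pr\big[\widetilde B^*(Q_k)>W_k+K(1+Q_k)^{2/5}\text{ for some }k\le n\big]>\delta+\varepsilon .$$

By Lemma 4, with probability greater than $\delta$ we have $N_j>W_k$ for some $j\le k$. This contradicts Lemma 1.

The empty position is therefore safe, so some forecaster satisfies (1) up to horizon $n$ on all strings. As $n$ grows, the sets of such forecasters are nonempty, compact and decreasing. Any forecaster in their intersection satisfies (1), by monotone convergence. □

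### A.5 PROOFS OF PROPOSITION 1 AND COROLLARY 2

**Proposition 1.** Use Lemma 3. With probability at least $1-\delta-\varepsilon$, we have $B\le u$ everywhere and the conclusions of Lemma 2(b,c) hold. If $\tau_k\le Q_k$, then $N_k\le u(Q_k)$. Otherwise (2) gives $0<\tau_k-Q_k\le2|I_{\tau_k}|$, so $\tau_k$ and $Q_k$ are $L$-close. Then

$$N_k\le B(Q_k)+K(1+Q_k)^{2/5}\le u(Q_k)+K(1+Q_k)^{2/5}.\qquad\square$$

**Corollary 2.** Fix $c<c'<c''<1$. We first check that, as $q\to\infty$,

$$\Pr\big[B(t)\ge c'\sqrt{2t\ln\ln q}\text{ for some }t\in[\sqrt q,q]\big]\to1. \tag{9}$$

Choose $b$ so large that $c''\sqrt{1-1/b}-2/\sqrt b\ge c'$. There are $\Theta(\ln q)$ powers $t=b^j$ in the interval. Their increments $B(t)-B(t/b)$ are independent. Each exceeds $c''\sqrt{2t(1-1/b)\ln\ln q}$ with probability $(\ln q)^{-(c'')^2+o(1)}$, so one does with probability tending to $1$. Each inequality $B(t/b)\ge-2\sqrt{2(t/b)\ln\ln q}$ fails with probability at most $(\ln q)^{-4}$. A union bound proves (9).

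Take the forecaster of Theorem 2 with $\varepsilon=(1-\delta)/2$. Suppose the conclusion fails on a string with $Q_n=q$. For each $t\in[\sqrt q,q]$, some $k\le n$ has $Q_k\in[t,t+1]$. For large $q$, the event in (9) therefore implies the event in (1). Its probability then exceeds $(1+\delta)/2$, a contradiction. The required size of $q$ depends only on $c$ and $\delta$. □

### A.6 REDRAWING LABELS

Draw $P$ from a finitely supported prior, and then draw $Z_1,Z_2,\ldots$ i.i.d. from $P$. Define the Bayes predictor

$$f_m(x)=\Pr[\ell_{m+1}=1\mid Z_1,\ldots,Z_m,\ X_{m+1}=x],$$

with an arbitrary value when the conditioning event is null.

**Lemma 5** (Pinning). *Let $n_1\ge0$, $n_2\ge1$, $\nu=n_1+n_2$ and $J=\lceil n_2/\rho^2\rceil$. There is $m\in[J\nu,2J\nu)$ with the following property. Redrawing the last $n_2$ labels of $Z_1,\ldots,Z_{m+\nu}$ independently from $\mathrm{Bernoulli}(f_m(X_i))$ changes the law of this sequence by at most $\rho$ in total variation.*

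*Proof.* Let $h_m$ be the conditional entropy of $\ell_{m+1}$ given $Z_1,\ldots,Z_m,X_{m+1}$. By exchangeability, $h_m$ is nonincreasing, and it lies in $[0,\ln2]$.

The KL divergence from the original law to the redrawn law equals $n_2h_m$ minus the entropy of the last $n_2$ labels given everything else. Expand that entropy by the chain rule. Each term is at least the entropy of one label given all other data, which is $h_{m+\nu-1}\ge h_{m+\nu}$. The divergence is therefore at most $n_2(h_m-h_{m+\nu})$.

These differences telescope over $m=J\nu,(J+1)\nu,\ldots,(2J-1)\nu$. For one of these values the divergence is at most $n_2\ln2/J\le\rho^2$. Pinsker's inequality finishes the proof. □

### A.7 PROOF OF THEOREM 3

Assume $\delta+\beta+\varepsilon<1$, since otherwise there is nothing to prove. Put $\gamma=\varepsilon/8$. For a curve $q(t)$, write

$$\chi_K(q)=\Pr_B\big[B(q(t))>w(t)+K(1+q(t))^{2/5}\text{ for some }t\big].$$

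Let $\hat q_f(t)=\sum_{i\le n}(\ell_i-f(X_i))^2\mathbf 1\{s(X_i)\ge t\}$. We use two facts.

**(F1)** *For each $\rho>0$ there is $L$ such that, for any $P$ and fixed $f$, with probability at least $1-\rho$ the curves $\hat q_f$ and $q_{P,f}$ are $L$-close at all thresholds.*

Indeed, the variance of $\hat q_f(t)$ is at most $q_{P,f}(t)$. For each $j\ge0$, take the smallest and largest thresholds with $q_{P,f}(t)\in[j^4,(j+1)^4)$, if there are any. At each of them, a deviation above $L'(j+1)^3$ has probability at most $(L'(j+1))^{-2}$. Outside these events, monotonicity bounds the deviation at the thresholds between them by $(L'+4)(j+1)^3$. Sum over $j$ and take $L'$ large.

**(F2)** *Given $K$ and $L$, there is $K'$ such that $\chi_{K'}(q)\le\chi_K(q')+\gamma$ whenever $q$ and $q'$ are $L$-close at all thresholds.*

This follows directly from Lemma 2(c). All constants below depend only on $\gamma$.

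**Step 1: labels generated by the predictor.** We find $K_2$ such that, under any distribution $P'$ with conditional risk $f$, the event

$$F=\{W\le w\text{ at all thresholds, and }\chi_{K_2}(\hat q_f)>\delta+\beta+6\gamma\}$$

has probability at most $1-\beta-4\gamma$.

This is immediate if $\Pr[W\le w]\le1-\beta-4\gamma$. Otherwise, validity gives

$$\Pr[N(t)>w(t)\text{ for some }t]\le\delta+\beta+4\gamma .$$

Condition on the covariates, sort them by score, and apply Lemma 3 with $p_i=\eta_i$. Lemma 2(b,c) and (F1) show that, with probability at least $1-\gamma$,

$$|N(t)-B(q_{P',f}(t))|\le K_1(1+q_{P',f}(t))^{2/5}\quad\text{for all }t .$$

Hence $\chi_{K_1}(q_{P',f})\le\delta+\beta+5\gamma$. By (F1) and (F2), a suitable $K_2$ gives $\Pr[F]\le\gamma\le1-\beta-4\gamma$.

**Step 2: a learner for each prior.** Take a finitely supported prior on $\mathcal P$. Apply Lemma 5 with $n_1=0$, $n_2=n$ and $\rho=\gamma$. Evaluate $F$ on the last $n$ items, with $f=f_m$.

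After redrawing, and conditionally on $P$ and the first $m$ items, these $n$ items are i.i.d. with conditional risk $f_m$. So Step 1 applies to them. Under the original law it follows that $\Pr[F]\le1-\beta-3\gamma$. Under that law we also have $\Pr[W\le w]\ge1-\beta$. Thus $\chi_{K_2}(\hat q_{f_m})\le\delta+\beta+6\gamma$ with probability at least $3\gamma$.

Round $f_m$ to multiples of $1/n$. This changes its empirical curve by at most $2$. By (F2), with probability at least $3\gamma$ the rounded predictor passes the test

$$\chi_{K_3}(\hat q_f)\le\delta+\beta+7\gamma \tag{10}$$

on $n$ fresh items.

**Step 3: one learner for all of $\mathcal P$.** There are finitely many maps from samples of size $2Jn$ to rounded predictors. By the minimax theorem for bounded games in which one player has finitely many strategies, some mixture of these maps passes (10) with probability at least $3\gamma$ for every $P\in\mathcal P$.

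Run it independently $r=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$ times, with fresh training and test data, and return the first predictor that passes. The probability that none passes is at most $\gamma$. By (F1) with $\rho=\gamma/r$, all test curves are close to their population curves with probability at least $1-\gamma$. By (F2), the returned predictor then has $\chi_K(q_{P,f})\le\delta+\beta+8\gamma$. The total number of items is $r(2J+1)n=O_\varepsilon(n^2)$. □

### A.8 PROOF OF THEOREM 4

Let $\mathcal P$ be the set of risks $\eta$ satisfying the hypothesis. Put $\zeta=z_\delta+z_\beta>0$, $v_0=a^2/\zeta^2$ and $C=(a+3)/v_0$. Choose $\gamma\in(0,1)$ so small that

$$\frac{(a+3\gamma)\sqrt{v+\gamma}}{v}\le\zeta-\gamma\quad\text{for all }v\ge v_0+\varepsilon/2. \tag{11}$$

Put $\kappa=\Phi(\gamma-z_\delta)-\delta>0$, and let $\rho>0$ be a small constant. All $o(1)$ terms below are uniform in $\mu$, $U$ and the prior as $n\to\infty$.

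Take a finitely supported prior on $\mathcal P$. Apply Lemma 5 with $n_1=n$ and $n_2=2\lceil4C\sqrt n\rceil$, which gives $m=\Theta(n^{3/2})$. Call the three consecutive groups of items the *training sample*, the *main sample* and the *reserve*. Set

$$f=f_m,\qquad r=\int f\,d\mu,\qquad v=\int f(1-f)\,d\mu .$$

Since $\mu$ is fixed, $f$ is the posterior mean of $\eta$. Therefore $\mathbb E\,\mathrm{Br}_\eta(f)=\mathbb Ev$. We show that the event $\mathcal B=\{v>v_0+\varepsilon/2\}$ is rare.

**Step 1: a good event.** Define

$$\mathcal G=\big\{|R(\eta)-r|\le\gamma/\sqrt n,\ \ \mathrm{Br}_\eta(f)\le v+\gamma\big\}.$$

The posterior mean has no larger squared error than the sample mean, so $\mathbb E(R(\eta)-r)^2\le1/(4m)=o(1/n)$.

The average of $(\ell-f(X))^2$ over the redrawn reserve is at most $v+\gamma/2$ with probability $1-o(1)$. By Lemma 5, the same holds for the original reserve with probability at least $1-\rho-o(1)$. The original average is also within $\gamma/2$ of $\mathrm{Br}_\eta(f)$ with probability $1-o(1)$. Hence $\Pr[\mathcal G^c]\le\rho+o(1)$.

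**Step 2: editing the main sample.** On $\mathcal B$, put $\theta=(a+3\gamma)/(v\sqrt n)\le C/\sqrt n$. Flag each main item independently with probability $2\theta$. Replace each flagged item using the next two reserve items: choose the first, $(x,\ell)$, with probability $(1+\ell-f(x))/2$, and otherwise choose the second.

The reserve runs out with probability $o(1)$. Up to this error, and conditionally on $\eta$ and the training sample, the edited items are i.i.d. with one of the following laws.

- With the original reserve, an item has density $1+\theta\xi$ relative to $P_\eta$, where $\xi=\ell-f(X)-(R(\eta)-r)$.
- With the redrawn reserve, a replacement has density $1+(\ell-f(X))/2$ relative to $P_f$, so its covariate law is $\mu$. An edited item therefore has law $P_{\eta'}$, where $\eta'=(1-2\theta)\eta+2\theta f+\theta f(1-f)$.

**Step 3: the certificate separates the two edits.** Work on $\mathcal B\cap\mathcal G$, and let $E=\{U\le r+(a+\gamma)/\sqrt n\}$. We have

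$$R(\eta')-r=(1-2\theta)(R(\eta)-r)+\theta v\ge(a+2\gamma)/\sqrt n .$$

By validity, $E$ has probability at most $\delta$ under the second law.

Under $P_\eta^n$, the event $E$ has probability at least $1-\beta$. The variable $\xi$ is centred, is bounded by $2$, and has variance $\sigma^2\le v+\gamma$. Along any sequence of instances with $\theta\sigma\sqrt n\to b$, the Lindeberg theorem gives

$$\sum_{i\le n}\ln(1+\theta\xi_i)\ \Rightarrow\ \mathcal N(-b^2/2,\,b^2)\quad\text{under }P_\eta^n .$$

The Neyman–Pearson lemma and (11) therefore show that, under the first law, $E$ has probability at least

$$\Phi(z_\beta-\theta\sigma\sqrt n)-o(1)\ge\delta+\kappa-o(1).$$

**Step 4: conclusion.** The event $\mathcal B$, the editing rule and $E$ depend only on observed data and independent randomness. By Lemma 5, the probabilities of $\mathcal B\cap E$ under the two edits differ by at most $\rho$. Hence

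$$\kappa\Pr[\mathcal B\cap\mathcal G]-\Pr[\mathcal G^c]\le\rho+o(1).$$

It follows that $\Pr[\mathcal B]\le\rho+2\rho/\kappa+o(1)$. This is at most $\varepsilon/2$ for small $\rho$ and large $n$, so $\mathbb E\,\mathrm{Br}_\eta(f)\le v_0+\varepsilon$.

Every finitely supported prior thus has Bayes risk at most $v_0+\varepsilon$ with $2J\nu=O(n^{3/2})$ items. Learners on that many items form a compact convex set, and their risk is continuous and convex. The minimax theorem gives one learner with this risk bound for all $\eta\in\mathcal P$. □

### A.9 PROOF OF PROPOSITION 2

Let $E_j,F_j$ be pairwise disjoint events for a single item, with probabilities $a_j,b_j$. Let $T$ count the ordered pairs of sample items that lie in $E_j\times F_j$ for some $j$. Two distinct pairs can be positively correlated only if they share their first item or share their second item. Thus

$$\mathbb ET=n(n-1)\sum_ja_jb_j,\qquad \operatorname{Var}T\le\mathbb ET+n^2(n-1)\sum_ja_jb_j(a_j+b_j). \tag{12}$$

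**Part (a).** A *conflict* is a pair of items with equal covariates and different losses. Set $W\equiv3M^{1/4}/\delta$ if there is no conflict, and $W\equiv\infty$ otherwise. Let $v=\mathbb E[\eta(X)(1-\eta(X))]$.

If $(n-1)v<3\sqrt M/\delta$, Kolmogorov's inequality along the sorted sample bounds the failure probability by $nv\delta^2/(9\sqrt M)\le\delta$.

Otherwise put $a_x=\min\{P(x,0),P(x,1)\}$, so that $\sum_xa_x\ge v$. Thin the events $(x,0)$ and $(x,1)$ with auxiliary randomness so that each has probability $a_x$. By Cauchy–Schwarz,

$$\lambda:=(n-1)\Big(\sum_xa_x^2\Big)^{1/2}\ge\frac{(n-1)v}{\sqrt M}\ge\frac3\delta .$$

Since $\sum a_x^3\le(\sum a_x^2)^{3/2}$, equation (12) and Chebyshev's inequality bound the probability of no conflict by $\lambda^{-2}+2/\lambda\le\delta$. The band is valid in both cases.

For the lower bound, take a constant score, uniform covariates and a uniformly random deterministic labelling. A learner with at most $M/2$ examples leaves at least half the covariates unseen. Given its data and output, each unseen covariate independently has squared error at least $1/4$ with probability at least $1/2$. So for some labelling, $q_{P,f}\ge n/16$ with probability at least $1/2$.

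Take $M=\lfloor cn^2\rfloor$, where $3c^{1/4}/\delta<z_{\delta+\varepsilon}/4$. For any fixed $K$ and large $n$, the conclusion of Theorem 3 fails for this learner.

**Part (b).** Write the covariates as $(j,0)$ and $(j,1)$, for $j\le M$. Now a *conflict* is a pair of items at $(j,0)$ and $(j,1)$ that both have loss $1$. Put $u=8M/(\delta n^2)$. Set $U=1/2+u$ if there is no conflict, and $U=1$ otherwise. For the risks in the statement, conflicts are impossible and $R(\eta)=1/2$.

The bound can fail only if $R(\eta)>1/2+u$. In that case, the inequality $xy\ge x+y-1$ on $[0,1]^2$ gives $\sum_j\eta(j,0)\eta(j,1)>2Mu$. Apply (12) with $a_j=\eta(j,0)/(2M)$ and $b_j=\eta(j,1)/(2M)$. Then

$$\mathbb ET\ge\frac{n^2u}{4M}=\frac2\delta,\qquad\operatorname{Var}T\le\Big(1+\frac nM\Big)\mathbb ET\le2\,\mathbb ET .$$

So $\Pr[T=0]\le\delta$, and $U$ is valid.

Finally, take $M=\lfloor a\delta n^{3/2}/8\rfloor$, so that $u\le a/\sqrt n$ and $M\ge n$ for large $n$. Orient the pairs independently at random. A learner with at most $M/2$ examples leaves at least half the pairs unseen. Its expected Brier loss is therefore at least $1/8$ for some orientation, which contradicts the conclusion of Theorem 4. □
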